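# When Gradient Flow Is Mirror Flow: A Classification of Reparameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which reparameterizations turn gradient flow into mirror flow, the equivalence behind many exact descriptions of implicit bias. We settle the question for analytic models with a nondegenerate critical point, for multilinear networks of any depth and width, and for homogeneous cubic models. In each class, the equivalence holds on a positive-measure set of initializations if and only if the model is block-diagonal, meaning that orthogonal blocks of parameters each control one coefficient in a fixed dictionary. Some restriction on the model is necessary. In every degree at least four, we give an explicit polynomial model that follows a mirror flow without being block-diagonal. We also give a model that follows a mirror flow although its gradient fields do not commute.

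## 1 Introduction

In the study of *implicit bias*, a predictor is written as a function $w=q(u)$ of trainable parameters, and one asks which solution gradient flow on $u$ selects. A precise answer is available when $w$ follows a *mirror flow*, since it then minimizes an explicit regularizer among the predictors with the same fit (Gunasekar et al., 2018). For diagonal linear networks, this regularizer interpolates between the $\ell_1$ and $\ell_2$ norms (Woodworth et al., 2020). How far does the method reach? Its concrete successes are essentially diagonal, while other architectures have been excluded one at a time. Li et al. (2022) gave a sufficient condition and a weaker necessary one. Both are systems of nonlinear differential equations, and they leave open which models qualify.

We solve these equations for broad classes of models and find that *the diagonal mechanism is the only one*. No bound on the number of parameters is needed, and the mirror potential may depend arbitrarily on the initialization. Outside these classes, we exhibit other mechanisms in closed form.

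## 2 Related Works

Equivalences between reparameterized gradient flow and mirror flow were developed by Amid and Warmuth (2020), Woodworth et al. (2020) and Gunasekar et al. (2021), and applied to online learning by Ghai et al. (2022). Related exact analyses cover commuting measurements (Gunasekar et al., 2017) and orthogonally decomposable networks (Yun et al., 2021). Azulay et al. (2021) enlarge the framework by a change of time, and Li et al. (2023) show that a group-sparse model falls outside it.

The closest work is that of Li et al. (2022). They prove, under regularity conditions, that commuting gradient fields give a mirror flow. Conversely, equivalence for all initializations and all time-dependent losses forces the iterated Lie brackets into the kernel of the Jacobian. They note that no concrete non-separable example was known, and obtain abstract ones on curved submanifolds from Nash's embedding theorem. We start from a weaker hypothesis, involving only linear losses, and determine the models themselves.

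Our first proof is a degree-by-degree argument in the style of Poincaré–Dulac normal forms. Simon et al. (2026) use the scheme of fixing a frame at one corner, removing mixed derivatives there and continuing analytically, for maps with orthogonal Jacobians. They remove the mixed derivatives by an assumption, whereas we must derive that they vanish. Our second proof is related to the characterization of orthogonally decomposable tensors by quadratic equations (Boralevi et al., 2017), although our blocks need not have rank one. Our polynomial examples are known in another context as twisted periods of type $A$ (Dubrovin, 2004; Feigin and Silantyev, 2012).

## 3 Problem Formulation

Let $U\subset\mathbb R^D$ be open and convex, and let $q:U\to\mathbb R^d$ be real-analytic. For a smooth loss $\mathcal L$, training follows

$$\dot u=-\nabla(\mathcal L\circ q)(u),\qquad w=q(u).\tag{1}$$

We write mirror flow in its dual form,

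$$w=\nabla Q(\mu),\qquad \dot\mu=-\nabla\mathcal L(w),\qquad \mu(0)=0.\tag{2}$$

The usual form $\frac{d}{dt}\nabla R(w)=-\nabla\mathcal L(w)$, with $R$ a Legendre function, corresponds to $Q(\mu)=R^*(\nabla R(w(0))+\mu)$.

**Definition 1.** A point $u_0$ is a *mirror initialization* if there is a differentiable $Q$, defined near $0$, such that the solution of (1) from $u_0$ satisfies (2) on $[0,1]$ for every linear loss $\mathcal L(w)=-a\cdot w$ with $|a|$ small.

This requirement is deliberately weak. Any stronger notion of equivalence inherits our necessary conditions.

For $a\in\mathbb R^d$, write $q_a=a\cdot q$, $X_a=\nabla q_a$ and $H_a=\nabla^2q_a$. Following Li et al. (2022), we call $q$ *commuting* if

$$[X_a,X_b]=H_bX_a-H_aX_b=0\qquad\text{for all }a,b.$$

**Definition 2.** The model $q$ is *block-diagonal* if there are an orthogonal decomposition $\mathbb R^D=\bigoplus_jV_j$ with projections $P_j$, vectors $w_0,\alpha_j\in\mathbb R^d$, and scalar analytic functions $\varphi_j$ such that

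$$q(u)=w_0+\sum_j\alpha_j\,\varphi_j(P_ju).$$

We compare three properties.

- **(M)** The mirror initializations have positive Lebesgue measure.
- **(C)** The model is commuting.
- **(B)** The model is block-diagonal.

The implications (B) $\Rightarrow$ (C) $\Rightarrow$ (M) always hold (App. A.1). Under (B), Eq. (2) holds for every initialization and every loss, for as long as the flow exists. The potential and its conjugate are

$$Q(\mu)=w_0\cdot\mu+\sum_j\psi_j(\alpha_j\cdot\mu),\qquad
Q^*(w)=\min\Big\{\sum_j\psi_j^*(z_j):\ w_0+\sum_jz_j\alpha_j=w\Big\},\tag{3}$$

where the convex functions $\psi_j$ depend on the initialization. The implicit regularizer $Q^*$ is thus a separable penalty on dictionary coefficients. Our task is the converse, (M) $\Rightarrow$ (B).

## 4 Equivalence Conditions

The starting point is that (M) forces, everywhere on $U$ and for all $a,b$,

$$\big\langle X_a,\ \mathrm{ad}_{X_a}^kX_b\big\rangle=0\qquad(k\ge1),\tag{4}$$

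where $\mathrm{ad}_XY=[X,Y]$. The case $k=1$ is equivalent to the following statement:

$$\tau(c;a,b):=X_a^\top H_cX_b\quad\text{is symmetric in }a,b,c.\tag{5}$$

We solve these identities first for models that are quadratic to leading order at some point, and then for deep models.

### 4.1 Equivalence Under a Nondegenerate Critical Point

**Assumption 1.** There is a point $u_*\in U$ at which the Jacobian of $q$ vanishes and the Hessians $H_a(u_*)$ have no common nonzero null vector.

The origin has this property for $u\odot v$, for two-factor matrix products, for the box parameterization $w_i=\sin^2u_i$, and for nonlinear generators such as $W\tanh(v)$. Training need not start near $u_*$.

**Proposition 1.** *Under Asm. 1, properties (M), (C) and (B) are equivalent. When they hold, the Hessians at $u_*$ have a common orthonormal eigenbasis, $H_a(u_*)e_i=(a\cdot\beta_i)e_i$. The blocks are obtained by grouping the $e_i$ whose vectors $\beta_i$ are parallel.*

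The proof is in App. A.2. To see the mechanism, consider a Taylor monomial of lowest degree $N\ge3$ that violates the block structure, and let $c\in\mathbb R^d$ be its coefficient. Let $s$ be the sum of the $\beta_i$ over its $N$ variables. Eq. (4) forces $s=2\beta_i$ modulo $c$ for each of these variables. Summing gives $Ns=2s$ modulo $c$. Hence all these $\beta_i$ are parallel to $c$, and the monomial respects the blocks after all.

In particular, if $D=d$ and the Jacobian is invertible somewhere, every block is a line. Under Asm. 1, the mirror flows attainable without overparameterization are therefore coordinate-wise, up to a linear change of $w$.

### 4.2 Equivalence Under Arbitrary Depth

At depth three or more, the Hessians vanish at the origin and no longer single out any blocks. The layer structure can take their place.

**Assumption 2.** The parameter space is an orthogonal sum of layers, $U=E_1\oplus\dots\oplus E_L$, and $q(u_1,\dots,u_L)$ is linear in each layer.

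This covers layered linear networks without biases, with arbitrary widths, connectivity and weight sharing within each layer.

**Proposition 2.** *Under Asm. 2, properties (M), (C), (B) and identity (5) are equivalent.*

The proof is in App. A.3. Freezing all but two layers gives matrices with a simultaneous singular value decomposition. The difficulty is that this decomposition could rotate as the frozen layers vary, and we show that its blocks stay in fixed orthogonal subspaces.

Weights tied across layers lead to general homogeneous polynomials. There the classification has a sharp threshold.

**Proposition 3.** *Consider homogeneous polynomial models $q:\mathbb R^D\to\mathbb R^d$ of degree $m\ge2$.*

1. *Under (M), the convex hull of the image of the closed unit ball is a polytope.*
2. *If $m\le3$, then (M), (C), (B) and (5) are equivalent.*
3. *For every $m\ge4$, there is a commuting model with $D=d=m-2$ that is not block-diagonal. For almost every initialization, its mirror potential is locally strictly convex and is not separable in any linear coordinates.*

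The proof is in App. B. The smallest example in part 3 is

$$q=\big(x^3(x+2y),\ y^3(2x+y)\big),$$

where $x$ and $y$ are unit linear forms on $\mathbb R^2$ at an angle of $120^\circ$. Thus (C) does not imply (B) in general. The implication (M) $\Rightarrow$ (C) can fail as well.

**Proposition 4.** *For $u\in\mathbb C^2\cong\mathbb R^4$, let $h_i=u^*\sigma_iu$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices, and set $q_i=h_i^2/|u|^2$. From every initialization with $h_1h_2h_3\ne0$, and for every loss, $w$ follows the mirror flow of*

$$R(w)=\frac1{16}\Big(\sum_iw_i\log w_i+3s\log s\Big),\qquad s=\sum_iw_i.$$

*The model is not commuting on any open set.*

The proof is in App. A.4.

## 5 Examples

We apply the results to standard architectures. In each case below, almost no initialization admits a mirror potential.

**Convolutional networks.** Let $w=u_1*\dots*u_L$ be the full, non-circular convolution of $L\ge2$ filters, one of which has length at least two. The range of $q$ is not contained in a line, so (B) would require two nonzero blocks. In the decomposition of App. A.3, choose $u_1$ in one block and the other filters in another. This gives nonzero filters with zero convolution, which is impossible because polynomials have no zero divisors.

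**Normalized diagonal networks.** Let $w=u\odot v/(1+|v|^2)$ with $d\ge2$. The quadratic part is diagonal, so Prop. 1 would force $w_1$ to depend on $(u_1,v_1)$ alone. It also depends on $v_2$.

**Models with continuous symmetry.** Let $q$ be a homogeneous polynomial of degree at least two. Suppose that $q(O_tu)=\Lambda_tq(u)$, for continuous one-parameter groups of orthogonal maps $O_t$ and linear maps $\Lambda_t$. Under (M), $\Lambda_t$ permutes the vertices of the polytope in Prop. 3. By continuity it fixes them, so it acts trivially on the range of $q$. This excludes fully connected linear networks with at least two inputs, as well as non-scalar matrix and tensor factorizations.

## 6 Discussion and Perspectives

**Testing an architecture.** For multilinear and homogeneous cubic models, the question reduces to the polynomial identity $X_a^\top H_bX_a=X_a^\top H_aX_b$. In exact arithmetic, evaluating it at one Gaussian triple $(a,b,u)$ decides the question with probability one.

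**Scope.** Our results concern exact mirror flows from a positive-measure set of initializations. They do not exclude equivalences at special initializations, such as balanced ones, or after the time changes of Azulay et al. (2021). We also do not classify arbitrary degenerate analytic models, for which Props. 3 and 4 show that the answer is richer.

## 7 Conclusion

For analytic models with a nondegenerate critical point, multilinear networks and homogeneous cubic models, gradient flow is a mirror flow exactly when the model is block-diagonal. Within these classes, the implicit regularizers that the equivalence produces from generic initializations are all of the form (3).

# Appendix

## A Proofs and Detailed Derivations

### A.1 Preliminary Results

We use the convention $[X,Y]=DY\,X-DX\,Y$. Let $\Phi_a^t$ be the flow of $X_a$, and set $E(a,u)=q(\Phi_a^1(u))$. This map is analytic near $\{0\}\times U$. Since $\Phi_a^t=\Phi_{ta}^1$, a point $u$ is a mirror initialization exactly when $E(\cdot,u)$ is a gradient near $0$.

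Write $\partial_b$ for the derivative with respect to $a$ in the direction $b$. Variation of constants gives

$$\partial_b\Phi_a^1(u)=\int_0^1\big((\Phi_a^t)_*X_b\big)(v)\,dt,\qquad v=\Phi_a^1(u).\tag{6}$$

**Preliminary 1 (sufficiency).** *We have (B) $\Rightarrow$ (C) $\Rightarrow$ (M), and (B) gives (3).*

This is essentially the sufficiency argument of Li et al. (2022), included for completeness.

*Proof.* Under (C), the right side of (6) equals $X_b(v)$. Thus $c\cdot\partial_bE=\langle X_c,X_b\rangle(v)$ is symmetric and positive semidefinite, so $E(\cdot,u)=\nabla Q$ near $0$ for a convex $Q$. For any loss, with $\mu$ solving (2), the curve $\Phi^1_{\mu(t)}(u)$ solves (1) while $\mu(t)$ stays near $0$.

Under (B), $X_a=\sum_j(\alpha_j\cdot a)\nabla\varphi_j$. Fields belonging to different blocks commute, which gives (C).

Let $\gamma_j$ be the maximal integral curve of $\nabla\varphi_j$ from $P_ju_0$, and set $\mu(t)=-\int_0^t\nabla\mathcal L(w)$. Eq. (1) reads $P_j\dot u=(\alpha_j\cdot\dot\mu)\nabla\varphi_j$, so $P_ju(t)=\gamma_j(\alpha_j\cdot\mu(t))$. The argument of $\gamma_j$ cannot reach a finite endpoint of its interval while $u(t)$ exists, because $\gamma_j$ leaves every compact subset of $P_jU$ there. Take $\psi_j'=\varphi_j\circ\gamma_j$. Then $\psi_j''=|\nabla\varphi_j|^2\ge0$ and $w=\nabla Q(\mu)$. The formula for $Q^*$ is the conjugation rule for a convex function composed with a linear map. $\square$

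**Preliminary 2 (necessary identities).** *Property (M) implies (4) and (5) on $U$.*

*Proof.* Each Taylor coefficient at $a=0$ of $c\cdot\partial_bE-b\cdot\partial_cE$ is analytic in $u$. It vanishes on a set of positive measure, hence on $U$. So this expression vanishes near $\{0\}\times U$.

Take $c=a$. By (6) and $(\Phi_a^t)_*X_a=X_a$,

$$\int_0^1\big\langle X_a,(\Phi_a^t)_*X_b-X_b\big\rangle(v)\,dt=0.$$

Now fix any $a$ and $v$, and apply this identity to $\varepsilon a$ and $u=\Phi_a^{-\varepsilon}(v)$. It shows that the same integrand has zero integral over $[0,\varepsilon]$ for all small $\varepsilon$. The integrand therefore vanishes for small $t$. Its $k$-th derivative at $t=0$ is $(-1)^k\langle X_a,\mathrm{ad}^k_{X_a}X_b\rangle(v)$, which proves (4).

For $k=1$ we obtain $\tau(b;a,a)=\tau(a;a,b)$. Since $\tau$ is symmetric in its last two arguments, polarization gives

$$2\tau(b;a,c)=\tau(a;b,c)+\tau(c;a,b).$$

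Each of these three numbers is thus the mean of the other two, so they are equal. $\square$

Call a family of matrices $M_a$, linear in $a$, *compatible* if

$$M_aM_b^\top=M_bM_a^\top,\qquad M_a^\top M_b=M_b^\top M_a\qquad\text{for all }a,b.$$

**Preliminary 3 (quadratic and bilinear models).**

1. *If $q_a=\frac12u^\top A_au$, with $A_a$ symmetric, satisfies (5), then the $A_a$ commute.*
2. *If $q_a=x^\top M_ay$ satisfies (5), then the family $M_a$ is compatible.*
3. *A compatible family can be written as $M_a=\sum_j(\alpha_j\cdot a)F_j$, where the $\alpha_j$ are nonzero and pairwise non-parallel, and $F_j^\top F_k=0$, $F_jF_k^\top=0$ for $j\ne k$. The nonzero terms $\alpha_j\otimes F_j$ are unique.*

*Proof.* The identity $\tau(b;a,a)=\tau(a;a,b)$ reads $2A_aA_bA_a=A_a^2A_b+A_bA_a^2$. In an eigenbasis of $A_a$, this says $(\lambda_i-\lambda_j)^2(A_b)_{ij}=0$, which proves part 1.

The matrices $A_a=\begin{pmatrix}0&M_a\\M_a^\top&0\end{pmatrix}$ commute exactly when $M_a$ is compatible. This proves part 2.

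For part 3, diagonalize these $A_a$ simultaneously. Each eigenvalue has the form $a\cdot\beta$. Grouping the nonzero $\beta$ by the line they span gives $A_a=\sum_j(\alpha_j\cdot a)B_j$, with $B_j$ symmetric and $B_jB_k=0$ for $j\neq k$. In any such expression, the range of $B_j$ is spanned by the joint eigenvectors with $\beta\in\mathbb R\alpha_j\setminus\{0\}$, so the terms are unique. Conjugation by $\mathrm{diag}(I,-I)$ negates every $A_a$, and hence every $B_j$. Thus $B_j$ is off-diagonal, and its upper block is the required $F_j$. $\square$

### A.2 Proof of Proposition 1

By Preliminaries 1 and 2, it suffices to deduce (B) from (4). We may assume $u_*=0$ and $q(0)=0$.

*Step 1: the quadratic part.* The degree-two part of (5) is the same identity for the quadratic part of $q$. By Preliminary 3, in suitable orthonormal coordinates this quadratic part is

$$\tfrac12\sum_i\beta_iu_i^2,\qquad\beta_i\in\mathbb R^d.$$

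Asm. 1 says that no $\beta_i$ is zero. Let $\mathbb R\alpha_j$ be the distinct lines they span, and let $V_j$ be spanned by the $e_i$ with $\beta_i\in\mathbb R\alpha_j$.

Call a monomial $c\,u^n$, with $c\ne0$, *pure* if $\beta_i$ is parallel to $c$ whenever $n_i>0$. A sum of pure monomials is block-diagonal for these blocks, and hence commuting. The quadratic terms are pure.

*Step 2: the leading term of the brackets.* Let $N\ge3$, and suppose that all terms of degree below $N$ are pure. Write the degree-$N$ part of $q$ as $h=\sum_{|n|=N}c_nu^n$, and set $Y_a=\sum_i(a\cdot\beta_i)u_ie_i$. The sum of the lower-degree terms is commuting, so

$$[X_a,X_b]=[Y_a,\nabla h_b]-[Y_b,\nabla h_a]+O(|u|^N).$$

Here $[\nabla h_a,\nabla h_b]$ belongs to the remainder, because its degree is $2N-3\ge N$.

Put $s_n=\sum_in_i\beta_i$ and $\omega_{n,i}=s_n-2\beta_i$. Direct differentiation gives

$$[Y_a,u^{n-e_i}e_i]=(a\cdot\omega_{n,i})\,u^{n-e_i}e_i.$$

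On terms of lowest degree, $\mathrm{ad}_{X_a}$ acts as $\mathrm{ad}_{Y_a}$. Therefore, up to $O(|u|^N)$,

$$\mathrm{ad}_{X_a}^kX_b=\sum_{n,i}n_i(a\cdot\omega_{n,i})^{k-1}\big[(a\cdot\omega_{n,i})(b\cdot c_n)-(b\cdot\omega_{n,i})(a\cdot c_n)\big]u^{n-e_i}e_i.$$

*Step 3: every monomial is pure.* Fix $n$ with $c_n\ne0$, and take any $b\perp c_n$. Choose $a$ such that $a\cdot c_n\ne0$, all $a\cdot\beta_i\ne0$, and distinct vectors $\beta_i$ have distinct products with $a$. Only finitely many hyperplanes are excluded.

Pair the last display with $X_a=Y_a+O(|u|^2)$, and take the coefficient of $u^n$ in (4). This gives

$$\sum_in_i\,(a\cdot\beta_i)\,(b\cdot\omega_{n,i})\,(a\cdot\omega_{n,i})^{k-1}=0\qquad(k\ge1).$$

Group the indices with equal $\beta_i$. Distinct groups have distinct values of $a\cdot\omega_{n,i}$, so by the Vandermonde determinant the coefficient of each group vanishes. Within a group there is no cancellation, because the $n_i$ are nonnegative and the other factors coincide. Hence

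$$b\cdot s_n=2\,b\cdot\beta_i\qquad\text{whenever }n_i>0.$$

Multiplying by $n_i$ and summing gives $N\,b\cdot s_n=2\,b\cdot s_n$. Thus $b\cdot s_n=0$, and so $b\cdot\beta_i=0$ whenever $n_i>0$. Since $b\perp c_n$ was arbitrary, the monomial is pure. By induction, the whole Taylor series is pure.

*Step 4: continuation.* Near $0$ we now have

$$P_jX_b=0\quad(b\perp\alpha_j),\qquad P_jH_aP_k=0\quad(j\ne k).$$

These identities extend to $U$ by analyticity. Choose $a_j$ with $a_j\cdot\alpha_j=1$. As $U$ is convex, the second identity shows that $P_jX_{a_j}$ depends only on $P_ju$. Its Jacobian is symmetric, so it equals $\nabla\varphi_j$ for an analytic $\varphi_j$ on the convex set $P_jU$. The first identity then gives $X_a=\sum_j(a\cdot\alpha_j)\nabla\varphi_j$ for every $a$. Integrating proves (B). $\square$

### A.3 Proof of Proposition 2

It suffices to deduce (B) from (5). Linear models are block-diagonal, so let $L\ge2$.

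Identify $q_a$ with a tensor $T_a\in E_1\otimes\dots\otimes E_L$. For two such tensors, let $F\circ_lG$ be their contraction along layer $l$. It is a multilinear form in two copies $x_i,x_i'$ of each layer $i\ne l$. We will prove that

$$T_a=\sum_j(\alpha_j\cdot a)F_j,\qquad F_j\circ_lF_k=0\quad\text{for all }l\text{ and all }j\ne k,\tag{7}$$

with the $\alpha_j$ nonzero and pairwise non-parallel. In each layer, the $F_j$ then depend on mutually orthogonal subspaces, which gives (B).

*Step 1: two-layer slices.* Since $q$ is linear in each layer, $\tau=\sum_{l<l'}\tau_{ll'}$. Here $\tau_{ll'}$ is the corresponding quantity for the bilinear model obtained by freezing the other layers. It has degree one in layers $l,l'$ and degree three in each other layer. These multidegrees are distinct for distinct pairs, so every $\tau_{ll'}$ satisfies (5) separately.

By Preliminary 3, every two-layer slice is compatible. This property is preserved when a layer is frozen. We show by induction on $L$ that it implies (7). The case $L=2$ is Preliminary 3.

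*Step 2: it suffices to treat one layer.* Suppose that for each $l$ there is an expression $T_a=\sum_j(\alpha_j\cdot a)F_j$, possibly depending on $l$, with $F_j\circ_lF_k=0$ for $j\ne k$. Then $E_l$ has an orthonormal basis such that fixing $u_l$ to any basis vector confines $q$ to a line.

Expand $q$ in these bases. A nonzero entry $q(e_1,\dots,e_L)$ spans the line attached to each of its arguments. So two entries spanning different lines share no basis vector in any layer, and grouping the entries by line gives (7). By symmetry, we only need to find such an expression for $l=1$.

*Step 3: antisymmetry.* Let $L\ge3$, assume (7) for $L-1$ layers, and set

$$\Omega_l=T_a\circ_lT_b-T_b\circ_lT_a.$$

If $x_i=x_i'$ for some $i\neq l$, this is the same expression for a slice with $L-1$ layers, and it vanishes by (7). Hence $\Omega_l$ changes sign under each single swap $x_i\leftrightarrow x_i'$. In particular, its trace over any further layer is zero. Therefore

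$$\text{the contraction of }T_a\text{ with }T_b\text{ along two or more layers is symmetric in }a,b.\tag{8}$$

By its definition, $\Omega_l$ also changes sign when all $L-1$ pairs are swapped. If $L=3$, swapping both pairs preserves it as well, so $\Omega_1=0$. Together with (8), this shows that the flattening of $T_a$ with rows in $E_1$ and columns in $E_2\otimes E_3$ is compatible. Preliminary 3 and Step 2 finish the case $L=3$.

*Step 4: candidate blocks for $L\ge4$.* By (8), the flattening with rows in $E_1\otimes E_2$ and columns in $E_3\otimes\dots\otimes E_L$ is compatible. Preliminary 3 gives $T_a=\sum_j(\alpha_j\cdot a)F_j$, where the matrices $F_j$ have mutually orthogonal ranges in $E_1\otimes E_2$.

Freeze a layer $i\in\{3,4\}$ at a vector $x$. The slices $F_j^x$ still have mutually orthogonal ranges. By induction, $T^x$ has a decomposition (7), so its flattening is compatible. Thus

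$$\sum_{j,k}\big[(\alpha_j\cdot a)(\alpha_k\cdot b)-(\alpha_j\cdot b)(\alpha_k\cdot a)\big]F_j^x(F_k^x)^\top=0.$$

Multiply on the left and right by the projections onto the $j$-th and $k$-th ranges. Since $\alpha_j$ and $\alpha_k$ are not parallel, we get $F_j^x(F_k^x)^\top=0$ for $j\ne k$.

By the uniqueness in Preliminary 3, the nonzero terms $\alpha_j\otimes F_j^x$ are exactly those of the decomposition (7) of $T^x$. Hence $F_j^x\circ_lF_k^x=0$ for all $l\ne i$. Polarizing in $x$ gives

$$F_j\circ_lF_k\ \text{ is antisymmetric in the two copies of layer }i\qquad(j\ne k,\ i\in\{3,4\},\ l\ne i).\tag{9}$$

*Step 5: the blocks are orthogonal in layer 1.* Let $F=F_j$ and $G=F_k$, with $j\ne k$. Write their entries as $F_{prsy}$, where $p,r,s$ index layers $1,3,4$ and $y$ indexes all other layers. Summing over all indices,

$$
\begin{aligned}
\|F\circ_1G\|^2
&=\sum F_{prsy}\,G_{pr's'y'}\,F_{p'rsy}\,G_{p'r's'y'}\\
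&=-\sum F_{pr'sy}\,G_{prs'y'}\,F_{p'rsy}\,G_{p'r's'y'}\\
&=\sum F_{pr's'y}\,G_{prs'y'}\,F_{p'rsy}\,G_{p'r'sy'}\\
&=0.
\end{aligned}
$$

The second line applies (9) with $(l,i)=(1,3)$ to the first two factors. The third applies it with $(l,i)=(3,4)$ to the first and fourth factors, which are contracted along $r'$. In the third line, the sum over $p$ and $s'$ is the trace of $F\circ_1G$ over layer 4. This trace vanishes by (9) with $(l,i)=(1,4)$.

Step 2 now completes the induction. $\square$

### A.4 Proof of Proposition 4 and Discussion on Assumption 1

Use the real inner product $\mathrm{Re}(u^*v)$ on $\mathbb C^2$, and put $s=|u|^2$. The Pauli relations give

$$|h|=s,\qquad\nabla h_i=2\sigma_iu,\qquad\langle\nabla h_i,\nabla h_j\rangle=4s\,\delta_{ij}.$$

In particular, $\sum_iw_i=s$. The gradient of $h_i^2/|h|$ with respect to $h$ is $2h_ie_i/s-h_i^2h/s^3$. The Jacobian $J$ of $q$ therefore satisfies

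$$JJ^\top=16\,\mathrm{diag}(w)-\frac{12}{s}ww^\top.$$

On the open positive orthant, multiplying out shows that the inverse of this matrix is

$$\frac1{16}\Big(\mathrm{diag}(1/w)+\frac3s\mathbf 1\mathbf 1^\top\Big)=\nabla^2R(w).$$

Since $\dot w=-JJ^\top\nabla\mathcal L(w)$, we obtain $\frac{d}{dt}\nabla R(w)=-\nabla\mathcal L(w)$. The equation $\nabla R(w)=\mu$ reads $w_is^3=e^{16\mu_i-4}$. It has a unique positive solution, which depends continuously on $\mu\in\mathbb R^3$. So $w$ remains in the open orthant for as long as the flow exists.

Where $h_1h_2h_3\ne0$, the matrix $JJ^\top$ is invertible. The fields $\nabla q_i$ then span the same space as the fields $\nabla h_i$, namely $(\mathrm iu)^\perp$. If the $\nabla q_i$ commuted on an open set, this distribution would be closed under brackets there. However,

$$[\nabla h_1,\nabla h_2]=-8\,\mathrm i\sigma_3u,\qquad\langle-8\,\mathrm i\sigma_3u,\ \mathrm iu\rangle=-8h_3\ne0.\qquad\square$$

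**Discussion.** This model is analytic away from the origin. It extends to a $C^1$ map with zero Jacobian at the origin, and $\sum_iq_i=|u|^2$ has a nondegenerate minimum there. Prop. 1 thus needs regularity at the critical point itself, even when training never visits that point.

## B Equivalence Under General Homogeneous Models

We prove Prop. 3. For $m=2$, Preliminary 3 gives $q=\frac12\sum_i\beta_iu_i^2$ in orthonormal coordinates, and parts 1 and 2 follow. In B.1 and B.2, we assume $m\ge3$ and use only (5).

### B.1 The Polytope

Suppose that $q_a$ attains a positive maximum on the unit sphere at $e$. Then $X_a(e)=\lambda e$ with $\lambda>0$, and $H_a(e)\preceq\lambda I$ on $e^\perp$. Homogeneity gives $H_b(e)e=(m-1)X_b(e)$ for every $b$. Split $X_b(e)$ into its components along $e$ and orthogonal to $e$. At $e$,

$$\lambda(m-1)|X_b|^2=\tau(b;a,b)=\tau(a;b,b)\le\lambda(m-1)|X_b^\parallel|^2+\lambda|X_b^\perp|^2.$$

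Since $m>2$, it follows that

$$X_b(e)\in\mathbb Re\qquad\text{for every }b.\tag{10}$$

So $e$ is a critical point on the sphere of every coordinate of $q$. A polynomial has finitely many critical values on the sphere, so only finitely many vectors $q(e)$ arise. Together with $0$, they have the same support function as the image of the ball. This proves part 1. $\square$

### B.2 The Cubic Case

We use induction on $D$. The case $q=0$ is trivial. Otherwise, choose $a$ and $e$ as in B.1, set $\alpha=3q(e)$, and rescale $a$ so that $a\cdot\alpha=1$.

*Step 1: the direction $e$ affects only the coefficient of $\alpha$.* Write $u=xe+v$ with $v\perp e$. By (10), there is no term of the form $x^2v$. Hence

$$q_b=\tfrac13(b\cdot\alpha)x^3+\tfrac12x\,v^\top A_bv+C_b(v),$$

with $A_b$ symmetric and $C_b$ cubic. For $b\perp\alpha$, the coefficient of $x^3$ in $\tau(a;b,b)=\tau(b;a,b)$ gives

$$v^\top A_bA_aA_bv=v^\top A_b^2v+v^\top A_aA_b^2v.$$

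Taking traces yields $\mathrm{tr}\,A_b^2=0$. So $A_b=0$, and $\partial_eq_b\equiv0$.

*Step 2: splitting the parameters.* Let

$$Z=\{z:\partial_zq_b\equiv0\text{ for all }b\perp\alpha\},\qquad W=Z^\perp.$$

Then $e\in Z$, so $\dim W<D$. For $(y,z)\in W\oplus Z$, write

$$q_a=f(y)+\tfrac12y^\top S(z)y+\ell(z)\cdot y+g(z),$$

where the symmetric matrix $S$ is linear in $z$ and the vector $\ell\in W$ is quadratic in $z$. For $b\perp\alpha$, the field $X_b$ lies in $W$ and depends only on $y$. The parts of $\tau(a;b,b)=\tau(b;a,b)$ of degrees two and one in $z$ are

$$\partial_\ell|X_b|^2=0,\qquad X_b^\top SX_b=X_b^\top(Sy\cdot\nabla)X_b.\tag{11}$$

*Step 3: $\ell=0$.* Fix $z$. A polynomial vector field whose norm is constant along a line is itself constant along that line. So the first identity gives $\nabla\partial_\ell q_b=0$, and homogeneity gives $\partial_\ell q_b=0$. This holds for all $b\perp\alpha$, so $\ell\in Z\cap W=\{0\}$.

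*Step 4: $S=0$.* Fix $z$ and diagonalize $S$, with eigenvalues $s_i$. Give the variable $y_i$ the weight $s_i$. Take $b\perp\alpha$ with $q_b\ne0$. Let $\omega$ be the largest weight of a monomial in any component of $X_b$, and let $p_j$ be the part of weight $\omega$ in the $j$-th component. The part of weight $2\omega$ in the second identity of (11) is

$$\sum_j(s_j-\omega)p_j^2=0.$$

So $s_j\ge\omega$ for some $j$ with $p_j\ne0$. Then $q_b$ contains a monomial $y_iy_ky_j$ with $s_i+s_k=\omega$. The monomials $y_iy_j$ and $y_ky_j$ also occur in $X_b$, so $s_i+s_j\le\omega$ and $s_k+s_j\le\omega$. Adding gives $s_j\le\omega/2$, and therefore $\omega\le0$.

The same argument applied to $-S$ shows that the smallest weight is nonnegative. In each monomial of $q_b$, all three pairwise sums of weights thus vanish, so all three weights vanish. Consequently, any eigenvector of $S$ with a nonzero eigenvalue lies in $Z\cap W=\{0\}$. Hence $S=0$.

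*Step 5: conclusion.* We have shown that $q(y,z)=q(y,0)+\alpha\,g(z)$. The quantity $\tau$ is additive over these two orthogonal parts, and it is symmetric for the second. So $q(\cdot,0)$ satisfies (5) on $W$, and it is block-diagonal by induction. This proves part 2. $\square$

### B.3 Examples in Every Degree at Least Four

Let $d=m-2\ge2$. For $u\in\mathbb R^{d+1}$, define

$$p(t)=\prod_{j=1}^{d+1}(t-u_j),\qquad q_i(u)=\int_{u_i}^{u_{i+1}}p(t)\,dt\qquad(1\le i\le d).$$

These are homogeneous polynomials of degree $m$, invariant under a common translation of the $u_j$. Their gradients are therefore tangent to the hyperplane $\sum_ju_j=0$, which we take as the $d$-dimensional parameter space. For $d=2$, this is the example of Sec. 4.2 up to rescaling.

*The model is commuting.* Write $\partial_j=\partial/\partial u_j$. For $j\ne l$,

$$\partial_jq_i=-\int_{u_i}^{u_{i+1}}\frac{p(t)}{t-u_j}\,dt,\qquad
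\partial_l\partial_jq_i=\int_{u_i}^{u_{i+1}}\frac{p(t)}{(t-u_j)(t-u_l)}\,dt.$$

No endpoint terms appear, since the integrand being differentiated vanishes at the moving endpoint. Where the coordinates are distinct, partial fractions give

$$\partial_l\partial_jq_i=-\frac{\partial_jq_i-\partial_lq_i}{u_j-u_l}.$$

The rows of the Hessian sum to zero by translation invariance. With $\rho$ ranging over the vectors $e_j-e_l$, $j<l$, we obtain

$$H_a=\sum_\rho\frac{\rho\cdot X_a}{\rho\cdot u}\,\rho\rho^\top.\tag{12}$$

Thus $H_aX_b$ is symmetric in $a,b$, which proves (C).

*The Jacobian is invertible wherever the coordinates are distinct.* Suppose that $X_a$ vanishes at such a point. Along short segments from that point, (12) is a linear differential equation for $X_a$. So $X_a$ vanishes nearby, and the homogeneous polynomial $q_a$ is zero. At a point with $u_1=\dots=u_i<u_{i+1}=\dots=u_{d+1}$, only $q_i$ is nonzero. Hence $a_i=0$ for every $i$.

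By Preliminary 1, at these initializations $\nabla^2Q=JJ^\top$ is positive definite. So $Q$ has a strictly convex local conjugate $R$.

*The model is not block-diagonal.* If it were, its rank would force all $d$ blocks to be lines. Then $\det J$ would be a product of $d$ univariate functions, and its zero set would consist of hyperplanes with at most $d$ normal directions. But $J$ is singular on each of the $d(d+1)/2>d$ hyperplanes $u_j=u_l$. Indeed, $\int_{u_j}^{u_l}p=\sum_{j\le i<l}q_i$ has zero gradient there.

*The potential is not separable.* Suppose that locally $R(w)=\sum_ir_i(\xi_i\cdot w)$ for a basis $\xi_1,\dots,\xi_d$. Since $\nabla^2R=(JJ^\top)^{-1}$ and $J$ is square, we have $J^\top\nabla^2R\,J=I$. Choose $g_i$ with $g_i'=\sqrt{r_i''}$. The map $u\mapsto\big(g_i(\xi_i\cdot q(u))\big)_i$ is then a local Euclidean isometry, and hence a rigid motion. So each $\xi_i\cdot q$ depends on a single Cartesian coordinate. This holds locally, and therefore globally because $q$ is polynomial. The model would then be block-diagonal, a contradiction. This proves part 3. $\square$
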